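# A Short Proof of the Wyner Common Information Bound for Secret Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Mukherjee, Kashyap and Zhou proved a single-letter lower bound on the public discussion rate needed to attain the multiterminal secrecy capacity. It applies to finite-alphabet sources with private randomization, trusted and untrusted vocal helpers, and some but not all active users silent, provided that the capacity equals an admissible fractional partition information. We give a short, self-contained proof under the same hypotheses. The protocol is prolonged so that the users announce their keys and then their source samples, and one chain-rule inequality is applied to every announcement. For the case without helpers or silent users, we also recover their sufficient condition for omniscience to be optimal, and its necessity for hypergraphical sources.

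## I. Introduction

This paper concerns the secret key agreement model of Csiszár and Narayan [2], in the form studied by Chan, Mukherjee, Kashyap and Zhou [1]. Several users observe correlated memoryless sources and talk over a public channel to produce a common key hidden from a wiretapper. The largest key rate is the *secrecy capacity* $C_{\rm S}$. The least discussion rate that attains it is the *communication complexity* $R_{\rm S}$.

For two users, Tyagi [3] showed that a key of maximum rate, together with the discussion, makes the sources nearly conditionally independent. This links $R_{\rm S}$ to Wyner's common information [4]. The idea was carried over to many users in [5], giving a multi-letter bound without private randomization. The main result of [1], Theorem 6.1 there, is the single-letter bound
$$R_{\rm S}\ \ge\ J_{{\rm W},\lambda}-C_{\rm S}.$$
Here $J_{{\rm W},\lambda}$ is a multivariate Wyner common information, and $\lambda$ is an admissible fractional partition whose information $I_\lambda$ equals $C_{\rm S}$. The sufficient conditions in [1] for the optimality of omniscience rest on this bound.

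The proof in [1] uses five lemmas: a Shearer-type lemma, a pair of data processing inequalities with error terms, an asymptotic independence lemma, the single-letterization of a multi-letter common information, and a support and continuity lemma. Chan [6] later obtained the bound by another route when there are no untrusted helpers. He first proves an outer bound for individual discussion rates, and then applies linear programming duality and Shearer's lemma [6, Theorem 1, Corollary 1 and the proof of Proposition 2]. That outer bound also covers key rates below capacity, which we do not treat.

Our observation is that *the single-letterization can be treated as part of the discussion*. After the protocol ends, let the users announce their keys, and then their sources, one time instant after another. Each announcement lowers $I_\lambda$ of the private observations by at least $I_\lambda$ of what is announced. A key of maximum rate uses up almost everything, so the source samples must be almost conditionally independent. The contributions are:

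1. A proof of [1, Theorem 6.1] along these lines. It uses only basic properties of entropy, Fano's inequality, and the compactness of the convex hull of a compact subset of $\mathbb R^d$.
2. Short derivations from it of [1, Theorems 4.1–4.3], given the known capacity formula and the existence of the fundamental partition.

The ingredients have earlier sources. The inequality for an announcement is the noiseless public case of the *dependence balance* inequality of Hekstra and Willems [7], which Gohari and Kramer [8, Lemma 1] extended to fractional partitions and used to bound key rates. We prove the case we need in two lines. That discussion cannot increase $I_\lambda$ goes back to [9]. The auxiliary variable is essentially that of [1] and [4], and the convex-hull view of common information is due to Witsenhausen [10]. What we add is the use of dependence balance on the prolonged protocol, which replaces the first four of the five lemmas by one telescoping sum.

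Section II shows the idea for two users, and Section III gives the model. Section IV states the results without helpers or silent users, and Section V states the general bound. Section VI notes some limitations. The proofs are in the appendices.

## II. Motivation

Suppose that $Y_i$ is a function of $(X_i,W)$ for $i=1,2$. The chain rule gives
$$I(X_1\wedge X_2|W)\ \ge\ I(Y_1\wedge Y_2|W)+I(X_1\wedge X_2|W,Y_1,Y_2).\tag{2.1}$$
We think of $W$ as the public record and of $(Y_1,Y_2)$ as a simultaneous announcement. The first term on the right is its cost.

**Example 2.1.** Two users observe $n$ independent copies of $(Z_1,Z_2)$. Assume, as an idealization, that after a discussion $F$ they agree without error on a key $K$ with $H(K|F)=nI(Z_1\wedge Z_2)$.

Each message costs nothing in (2.1), since only one user speaks. Next let both announce $K$, at cost $H(K|F)$. Then let them announce $(Z_{1t},Z_{2t})$ for $t=1,\dots,n$. With $W_t=(F,K,Z_1^{t-1},Z_2^{t-1})$, the costs add up to give
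$$nI(Z_1\wedge Z_2)\ \ge\ H(K|F)+\sum_{t=1}^n I(Z_{1t}\wedge Z_{2t}|W_t).$$
Every term of the sum must vanish. So each $W_t$ is feasible in the definition of Wyner's common information $J_{\rm W}$, and
$$H(F)+H(K|F)\ \ge\ \sum_{t=1}^n I(W_t\wedge Z_{1t},Z_{2t})\ \ge\ nJ_{\rm W}.$$

The general proof is this calculation with $I_\lambda$ in place of mutual information, followed by a limit to absorb the errors.

## III. Problem Formulation

We use the model of [1], with logarithms to base 2. The finite set $V$ of users contains:

- the *active users* $A$, with $|A|\ge2$, all other users being *helpers*;
- the *untrusted helpers* $D\subseteq V\setminus A$;
- the *silent users* $S\subsetneq A$.

The source $Z_V=(Z_i\mid i\in V)$ has a finite alphabet. A *scheme* specifies the following for each block length $n$.

**Observation.** User $i$ holds $\tilde Z_i=(Z_i^n,Q_i)$, where $Z_V^n$ consists of $n$ independent copies of $Z_V$. The private random variables $Q_i$ are mutually independent and independent of $Z_V^n$. They are constant for $i\in S\cup D$.

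**Discussion.** The transcript $F=(F_1,\dots,F_m)$ takes values in a finite set $\mathcal F$. Each $F_j$ is a function of $(\tilde Z_{i_j},F^{j-1})$ for a prescribed speaker $i_j\in V\setminus S$. The number $m$ may depend on $n$.

**Key.** The key $K$ takes values in a finite set $\mathcal K$. Each $i\in A$ computes an estimate $K_i\in\mathcal K$ from $(\tilde Z_i,F)$. It is required that
$$\epsilon_n:=\Pr(K_i\ne K\text{ for some }i\in A)\to0,\tag{3.1}$$
$$H(K|F,Z_D^n)=\log|\mathcal K|-o(n).\tag{3.2}$$

The capacity $C_{\rm S}$ is the supremum over schemes of $\liminf\frac1n\log|\mathcal K|$. The communication complexity $R_{\rm S}$ is the infimum of $\limsup\frac1n\log|\mathcal F|$ over the schemes that attain $C_{\rm S}$.

For fixed $n$, the variable $Q_i$ only selects one of finitely many deterministic rules for the messages and estimate of user $i$. Replacing $Q_i$ by the selected rule, we may assume that all random variables take finitely many values.

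## IV. With No Helpers or Silent Users

In this section $A=V$ and $S=D=\emptyset$.

### A. Preliminaries

Let $R_{\rm CO}$ be the least discussion rate that gives *omniscience*, meaning that every user recovers $Z_V^n$ with vanishing error probability. For a partition $\mathcal P$ of $V$ into at least two parts, put
$$I_{\mathcal P}(Z_V|W):=\frac{\sum_{C\in\mathcal P}H(Z_C|W)-H(Z_V|W)}{|\mathcal P|-1},\qquad I(Z_V):=\min_{\mathcal P}I_{\mathcal P}(Z_V).$$
A minimizing partition is called *optimal*. The following known facts are needed only for this section.

**Proposition 4.1.**

1. ([2], [11]) $C_{\rm S}=I(Z_V)=H(Z_V)-R_{\rm CO}$, and $R_{\rm S}\le R_{\rm CO}$.
2. ([12, Theorem 5.2]) One optimal partition $\mathcal P^*$, called the *fundamental partition*, refines every optimal partition.

### B. Main results

Let $J_{{\rm W},\mathcal P}(Z_V)$ be the infimum of $I(W\wedge Z_V)$ over finite-valued $W$ with $I_{\mathcal P}(Z_V|W)=0$.

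**Theorem 4.1** ([1, Theorems 4.1 and 4.2]). *Without helpers or silent users,*
$$R_{\rm S}\ \ge\ J_{{\rm W},\mathcal P^*}(Z_V)-I(Z_V)\ \ge\ R_{\rm CO}-\sum_{C\in\mathcal P^*}H(Z_C|Z_{V\setminus C}).\tag{4.1}$$
*In particular, $R_{\rm S}=R_{\rm CO}$ if $H(Z_C|Z_{V\setminus C})=0$ for every $C\in\mathcal P^*$.*

*Proof.* See Appendix B-1.

### C. Hypergraphical sources

A source is *hypergraphical* if $Z_i=(X_e\mid e\in E,\ i\in\xi(e))$, where the $X_e$ are independent with positive entropies and each $\xi(e)$ is a nonempty subset of $V$.

**Theorem 4.2** ([1, Theorem 4.3]). *For a hypergraphical source without helpers or silent users, $R_{\rm S}=R_{\rm CO}$ if and only if no $\xi(e)$ lies within a single part of $\mathcal P^*$.*

*Proof.* See Appendix B-2.

## V. Single-Letter Lower Bound

### A. Fractional partition information

A *fractional partition* of a finite set $U$ assigns weights $\lambda(B)\ge0$ to the nonempty proper subsets $B$ of $U$ so that
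$$\sum_{B\ni i}\lambda(B)=1\qquad\text{for all }i\in U.\tag{5.1}$$
Writing $\bar B:=U\setminus B$, define
$$I_\lambda(X_U|W):=H(X_U|W)-\sum_B\lambda(B)H(X_B|X_{\bar B},W).\tag{5.2}$$
Our only lemma extends (2.1). It is a special case of [8, Lemma 1].

**Lemma 5.1.** *Let $X_U$ and $W$ be finite-valued, and let $Y_i$ be a function of $(X_i,W)$ for each $i\in U$. Then*
$$I_\lambda(X_U|W)\ \ge\ I_\lambda(Y_U|W)+I_\lambda(X_U|W,Y_U).\tag{5.3}$$
*Consequently, $I_\lambda$ is nonnegative.*

*Proof.* See Appendix A-1.

### B. General lower bound

Call $(U,\lambda)$ *admissible* if $V\setminus(D\cup S)\subseteq U\subseteq V\setminus D$ and $\lambda$ is a fractional partition of $U$ such that $\bar B$ contains an active user whenever $\lambda(B)>0$. These are the conditions on $U$ and $\lambda$ in [1]. Define
$$J_{{\rm W},\lambda}(Z_U|Z_D):=\inf\{I(W\wedge Z_U|Z_D)\mid I_\lambda(Z_U|Z_D,W)=0\},\tag{5.4}$$
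where $W$ is finite-valued. Allowing more general $W$ cannot raise the infimum, so the theorem below covers that convention too.

**Theorem 5.1** ([1, Theorem 6.1]). *In the model of Section III, let $(U,\lambda)$ be admissible with $C_{\rm S}=I_\lambda(Z_U|Z_D)$. Then every scheme attaining $C_{\rm S}$ satisfies*
$$\liminf_{n\to\infty}\frac1nH(F|Z_D^n)\ \ge\ J_{{\rm W},\lambda}(Z_U|Z_D)-I_\lambda(Z_U|Z_D).\tag{5.5}$$
*In particular, $R_{\rm S}$ is at least the right-hand side.*

*Proof.* See Appendix A-2.

The table shows what becomes of each step of the original proof.

| Step | In [1] | Here |
|---|---|---|
| $I_\lambda\ge0$ | Lemma D.1 | (5.3), announcing the $X_i$ in turn |
| Effect of the discussion | Lemmas 6.1 and D.2 | (5.3), announcing the messages |
| Effect of the key | Lemmas 6.1 and D.2, and Fano | (5.3), announcing the estimates, and Fano |
| Single-letterization | Multi-letter $C_{{\rm W},\lambda}$ and Lemma D.3 | (5.3), announcing the samples |
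| Removing the randomization | Lemma 6.1 | Not needed, as it stays in a discarded term |
| Passing to the limit | Lemma D.4 | The same compactness, in convex-hull form |

## VI. Challenges

The limit in Appendix A-2 uses the finiteness of the source alphabet and gives no rate of convergence. The bound itself can also be loose. For independent uniform bits and
$$Z_1=X_a,\qquad Z_2=(X_a,X_b,X_c),\qquad Z_3=(X_b,X_c),$$
the bound (4.1) is $0$, whereas $R_{\rm S}=1$ [1], [13]. Hypergraphical sources such as this one are settled in [6]. For general sources, one may ask whether the terms dropped in the proof of (5.3) can be retained in single-letter form.

## Appendix A. Proofs for Section V

### 1. Proof of Lemma 5.1

Since each $Y_i$ is a function of $(X_i,W)$, the chain rule gives
$$\begin{aligned}
H(X_U|W)&=H(Y_U|W)+H(X_U|W,Y_U),\\
H(X_B|X_{\bar B},W)&=H(Y_B|X_{\bar B},Y_{\bar B},W)+H(X_B|X_{\bar B},W,Y_U).
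\end{aligned}$$
In the second line, the first term on the right is at most $H(Y_B|Y_{\bar B},W)$. Substituting into (5.2) proves (5.3).

If all components of $Y_U$ except $Y_i$ are constant, then by (5.1),
$$I_\lambda(Y_U|W)=\Big(1-\sum_{B\ni i}\lambda(B)\Big)H(Y_i|W)=0.$$
Announcing the $X_i$ one at a time therefore gives $I_\lambda(X_U|W)\ge I_\lambda(X_U|W,X_U)=0$. ∎

### 2. Proof of Theorem 5.1

Fix a scheme attaining $C_{\rm S}$. Let $K_i$ be constant for $i\in U\setminus A$, and put
$$W_t:=(Z_D^n,F,K_U,Z_U^{t-1}),$$
$$a_n:=\frac1n\sum_{t=1}^nI(W_t\wedge Z_{Ut}|Z_{Dt}),\qquad b_n:=\frac1n\sum_{t=1}^nI_\lambda(Z_{Ut}|W_t)\ \ge0.$$

**The prolonged protocol.** By independence, $I_\lambda(\tilde Z_U|Z_D^n)=nI_\lambda(Z_U|Z_D)=nC_{\rm S}$, because each $H(Q_i)$ enters with coefficient $1-\sum_{B\ni i}\lambda(B)=0$.

Starting from $X_U=\tilde Z_U$ and $W=Z_D^n$, apply (5.3) successively to the announcements
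$$F_1,\ \dots,\ F_m,\quad K_U,\quad Z_{U1},\ \dots,\ Z_{Un}.$$
Every speaker lies in $U\cup D$. A message from $U$ is an announcement whose other components are constant. A message from $D$ is already a function of the conditioning variables, so it changes nothing. Discarding the nonnegative terms for the messages and the final remainder, we get
$$nC_{\rm S}\ \ge\ I_\lambda(K_U|F,Z_D^n)+nb_n.\tag{A.1}$$
Since the source is memoryless and $W_t$ contains $Z_{Dt}$, the chain rule also gives
$$na_n=I(F,K_U\wedge Z_U^n|Z_D^n)\ \le\ H(F|Z_D^n)+H(K_U|F,Z_D^n).\tag{A.2}$$

**The key terms.** The set $A\cap U$ is nonempty, as it contains $A\setminus S$. By (3.1), the tuple $(K,K_U)$ can be guessed with error probability at most $\epsilon_n$ from $K$, and likewise from any $K_j$ with $j\in A\cap U$. By Fano's inequality, its entropy given any one of these is at most
$$\eta_n:=1+\epsilon_n(|U|+1)\log|\mathcal K|.$$
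Hence $H(K_U|F,Z_D^n)$ is within $\eta_n$ of $H(K|F,Z_D^n)$. Also $H(K_B|K_{\bar B},F,Z_D^n)\le\eta_n$ whenever $\lambda(B)>0$, because $\bar B$ then contains an active user. By (3.2), both $H(K_U|F,Z_D^n)$ and $I_\lambda(K_U|F,Z_D^n)$ are therefore of the form
$$(1+o(1))\log|\mathcal K|+o(n).$$
Now (A.1) shows that $\limsup\frac1n\log|\mathcal K|\le C_{\rm S}$. Since the scheme attains $C_{\rm S}$, both quantities equal $nC_{\rm S}+o(n)$. Thus (A.1) and (A.2) give
$$b_n\to0,\qquad a_n\le\frac1nH(F|Z_D^n)+C_{\rm S}+o(1).\tag{A.3}$$

**The limit.** Let $\mathcal R$ be the set of pairs
$$\big(I(W\wedge Z_U|Z_D),\ I_\lambda(Z_U|Z_D,W)\big)$$
with $W$ finite-valued. This set is convex and compact. To see this, let $P$ be the law of $Z_{U\cup D}$. For a distribution $p$ on the same alphabet, put
$$\phi(p):=\big(p,\ H(Z_U|Z_D)-H^{p}(Z_U|Z_D),\ I_\lambda^{p}(Z_U|Z_D)\big),$$
where the superscript means evaluation under $p$. Choosing $W$ amounts to writing $P$ as a finite mixture $\sum_wP_W(w)p_w$, and then $\sum_wP_W(w)\phi(p_w)$ consists of $P$ followed by the pair above. So $\mathcal R$ is the section at $P$ of the convex hull of the range of $\phi$. That range is compact because $\phi$ is continuous on a simplex, and hence its convex hull is compact [14, Theorem 17.2].

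The pair $(a_n,b_n)$ is an average of $n$ points of $\mathcal R$, so it lies in $\mathcal R$. As $b_n\to0$, compactness gives $(\liminf a_n,0)\in\mathcal R$. By (5.4),
$$\liminf_{n\to\infty} a_n\ \ge\ J_{{\rm W},\lambda}(Z_U|Z_D).$$
Together with (A.3), this proves (5.5). The bound on $R_{\rm S}$ follows from $H(F|Z_D^n)\le\log|\mathcal F|$. ∎

## Appendix B. Proofs for Section IV

### 1. Proof of Theorem 4.1

Take $U=V$. Let $\lambda$ give weight $1/(|\mathcal P^*|-1)$ to $V\setminus C$ for each $C\in\mathcal P^*$, and weight zero to all other sets. Then $(U,\lambda)$ is admissible and $I_\lambda=I_{\mathcal P^*}$. By Proposition 4.1, $I_\lambda(Z_V)=C_{\rm S}$, so Theorem 5.1 gives the first inequality in (4.1).

If $I_{\mathcal P^*}(Z_V|W)=0$, the variables $Z_C$ with $C\in\mathcal P^*$ are independent given $W$. Hence
$$H(Z_V|W)=\sum_{C\in\mathcal P^*}H(Z_C|Z_{V\setminus C},W)\le\sum_{C\in\mathcal P^*}H(Z_C|Z_{V\setminus C}).$$
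Since $R_{\rm CO}=H(Z_V)-I(Z_V)$, this gives the second inequality. The last assertion follows from $R_{\rm S}\le R_{\rm CO}$. ∎

### 2. Proof of Theorem 4.2

If no $\xi(e)$ lies within a part of $\mathcal P^*$, every edge variable seen in a part is also seen outside it. Theorem 4.1 then gives $R_{\rm S}=R_{\rm CO}$.

Conversely, suppose that $\xi(e)$ lies within a part of $\mathcal P^*$. We use the decremental idea from [1] in an explicit form. Let $Z'_V$ consist of $k$ independent copies of $Z_V$, with $X_e$ deleted from one copy. If $\xi(e)$ meets $d_{\mathcal P}$ parts of a partition $\mathcal P$, then
$$I_{\mathcal P}(Z'_V)=kI_{\mathcal P}(Z_V)-\frac{d_{\mathcal P}-1}{|\mathcal P|-1}H(X_e).$$
For optimal $\mathcal P$ we have $d_{\mathcal P}=1$, because $\mathcal P^*$ refines $\mathcal P$. For each of the finitely many other partitions, the right-hand side exceeds $kI(Z_V)$ once $k$ is large. For such $k$, we have $I(Z'_V)=kI(Z_V)$.

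The users can form $\lfloor n/k\rfloor$ samples of $Z'_V$ locally from $Z_V^n$. A capacity-attaining scheme for $Z'_V$ thus gives one for $Z_V$, with all rates divided by $k$. By Proposition 4.1,
$$R_{\rm S}\ \le\ \frac{H(Z'_V)-I(Z'_V)}k\ =\ R_{\rm CO}-\frac{H(X_e)}k\ <\ R_{\rm CO}.\qquad∎$$
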